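\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\aw}{\alpha_{\mathrm w}}
\newcommand{\af}{\alpha_{\mathrm f}}
\newcommand{\ai}{\alpha_{\infty}}
\newcommand{\eps}{\varepsilon}

\title{The Regularized Quantum Doeblin Coefficient:\\ A One-Copy Formula and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum Doeblin coefficient $\alpha$ bounds the trace-distance contraction of a quantum channel. Unlike its classical counterpart, it is not multiplicative. To treat product noise, George, Hirche, Nuradha, and Wilde therefore replaced it by a smaller coefficient that is multiplicative. Here we determine the best possible replacement for tensor powers. We define a two-parameter family of multiplicative Doeblin coefficients that contains theirs, and we prove that its supremum equals the regularized coefficient $\lim_n\alpha(\cN^{\otimes n})^{1/n}$ for every channel $\cN$. For a Choi operator with least eigenvalue $\lambda_{\min}>0$, we compute this limit to relative error $\eps$ by semidefinite programs of size polynomial in the dimensions, $1/\eps$, and $\ln(1/\lambda_{\min})$. Already for generalized amplitude damping, the resulting contraction bound improves the earlier exponents by an unbounded factor. We also obtain a one-copy formula for the retrocausal capacity of Ji, Lloyd, and Wilde, and we show that this capacity is not additive.
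\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

The Doeblin coefficient of a classical channel $W$ is $\sum_y\min_xW(y|x)$. One minus this number bounds the total-variation contraction coefficient of $W$. The Doeblin coefficient is also multiplicative, so a calculation for one copy of $W$ controls any number of parallel copies \cite{MS}.

Building on \cite{Wolf,Hirche}, George, Hirche, Nuradha, and Wilde \cite{GHNW} studied the following coefficient of a quantum channel $\cN_{A\to B}$ with Choi operator $\Gamma=\sum_{i,j}|i\rangle\!\langle j|\otimes\cN(|i\rangle\!\langle j|)$:
\begin{align}
\alpha(\cN)&:=\max\{\Tr X: X=X^\dagger,\ I_A\otimes X\le\Gamma\}\notag\\
&\phantom{:}=\min\{\Tr[Y\Gamma]:Y\ge0,\ \Tr_AY=I_B\}.\label{eq:alpha}
\end{align}
They identified it with a rescaled minimal singlet fraction and with an entanglement-assisted exclusion value. They also proved \cite[Section~6.1]{GHNW} that
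\begin{equation}\label{eq:contr}
\eta^c_{\Tr}(\cN):=\sup_{\substack{\rho_{RA}\ne\sigma_{RA}\\ \rho_R=\sigma_R}}\frac{\|(\mathrm{id}\otimes\cN)(\rho-\sigma)\|_1}{\|\rho-\sigma\|_1}\le1-\alpha(\cN).
\end{equation}

In applications the noise is often a tensor power. Here a difficulty arises: $\alpha$ can be strictly submultiplicative, as shown in \cite{GHNW} with the Pusey--Barrett--Rudolph measurement. The remedy proposed there is the multiplicative coefficient
\[
\aw(\cN):=\max\{\Tr X: X=X^\dagger,\ -\Gamma\le I_A\otimes X\le\Gamma\},
\]
which gives
\begin{equation}\label{eq:old}
\alpha(\cN^{\otimes n})\ge\aw(\cN)^n,\qquad \eta^c_{\Tr}(\cN^{\otimes n})\le1-\aw(\cN)^n.
\end{equation}
This improves on the coefficient $\alpha_+$ of \cite{Hirche}, obtained by requiring $X\ge0$ in the definition of $\alpha$, which is also the one used in the later work \cite{HGNW}. Appendix~E of \cite{GHNW} shows that \eqref{eq:old} remains true for a R\'enyi-type quantity $\af\ge\aw$, recalled in \eqref{eq:af}. The search for further multiplicative Doeblin coefficients is posed as an open question in \cite[Section~9.2]{GHNW}.

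By Fekete's lemma, the largest number that can replace $\aw(\cN)$ in the first inequality of \eqref{eq:old} for all $n$ is the \emph{regularized Doeblin coefficient}
\[
\ai(\cN):=\lim_{n\to\infty}\alpha(\cN^{\otimes n})^{1/n}=\inf_n\alpha(\cN^{\otimes n})^{1/n}.
\]
Ji, Lloyd, and Wilde \cite{JLW} have since shown that $\ai$, together with the max-information, determines the retrocausal capacity of a channel. They gave upper and lower bounds by semidefinite programs (SDPs), and noted that the efficient computability of $\ai$ is unknown. For comparison, the trace-distance contraction coefficient itself is NP-hard to compute \cite{DFKR}.

\subsection{Summary of Contributions}

Our aim is to remove the regularization from $\ai$. The main contributions are as follows (see also Table~\ref{tab}).
\begin{enumerate}
\item We define \emph{interpolated Doeblin coefficients} $\alpha_{\theta,\phi}$ for $(\theta,\phi)\in[0,1]^2$. Each involves one copy of the channel, is multiplicative, and recovers the classical coefficient. Two corners of the square are $\alpha_{1,0}=\alpha_+$ and $\alpha_{1,1}=\aw$ (Section~\ref{sec:def}).
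\item We prove that every channel satisfies
\[
\ai(\cN)=\sup_{(\theta,\phi)\in[0,1]^2}\alpha_{\theta,\phi}(\cN)
\]
(Theorem~\ref{thm:main}). Hence no multiplicative lower bound on $\alpha$ can exceed the supremum of this family.
\item For positive definite Choi operators, we approximate $\ai$ to any relative accuracy by SDPs of polynomial size (Theorem~\ref{thm:sdp}).
\item For generalized amplitude damping, we show that $\ln(1/\ai)$ can be smaller than $\ln(1/\aw)$ and $\ln(1/\af)$ by an arbitrarily large factor (Proposition~\ref{prop:gad}).
\item As applications, we strengthen \eqref{eq:old} and the bounds of \cite{GHNW} that rest on it. We also remove the regularization from the retrocausal capacity and show that this capacity is not additive (Section~\ref{sec:app}).
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}\hline\hline
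Property&$\alpha$&$\aw$&$\alpha_{\theta,\phi}$&$\ai$\\\hline
Recovers classical case&\checkmark&\checkmark&\checkmark&\checkmark\\
Multiplicative on tensor powers&$\times$&\checkmark&\checkmark&\checkmark\\
Multiplicative&$\times$&\checkmark&\checkmark\ (Prop.~\ref{prop:prop})&$\times$ (Thm.~\ref{thm:nonadd})\\
Exact rate of $\alpha(\cN^{\otimes n})$&$\times$&$\times$&supremum (Thm.~\ref{thm:main})&\checkmark\\\hline\hline
\end{tabular}
\caption{Properties of the quantum Doeblin coefficients considered in this paper.}\label{tab}
\end{table}

The difficult half of Theorem~\ref{thm:main} is to build an operator $Y$ for \eqref{eq:alpha} on many copies that is both positive and exactly normalized. We first build one operator that is exactly normalized but need not be positive. We then build another that is positive and normalized up to an exponentially small error. A telescoping identity combines the two.

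Several ingredients have precedents. Lemma~\ref{lem:support} adapts the spectral-factorization argument of Kouba \cite{Kouba} and Pisier \cite{Pisier}. The separation step in Appendix~\ref{app:A} is modeled on Bishop's construction of Jensen measures \cite{Bishop}, and the Fourier decomposition there is the usual way to compare complex and real interpolation \cite{BL}. Operator geometric means, which give simple feasible points for our coefficients, were used for tensor-stable bounds in \cite{FF,MSW,FMVW}. For a different quantity, the regularized channel relative entropy, Schmitt and Sutter \cite{SS} used spectral windows to prove computability. Xu and Fang \cite{XF} then obtained polynomial time in fixed dimensions, also under a positive definiteness assumption.

\section{Preliminaries}

All systems are finite dimensional, and $\pi:=I_A/d_A$. We regard the coefficients above as functions of an arbitrary operator $\Gamma\ge0$ on $AB$. They are monotone and homogeneous of degree one in $\Gamma$. The \emph{cost} of an operator $Y$ on $n$ copies of $AB$ is $\Tr[Y\Gamma^{\otimes n}]$, and $\Tr_A$ always traces out all copies of $A$.

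\subsection{Two Norms}

Let $\Gamma>0$. For a linear map $U=\sum_a|a\rangle_A\otimes U_a$ from $\mathbb C^r$ to $AB$, with $r$ arbitrary, put $\widehat U:=[\,U_1\ \cdots\ U_{d_A}]$. Then $\widehat U\widehat V^\dagger=\Tr_A[UV^\dagger]$. Define
\[
\|U\|_{[0]}:=\|\widehat U\|_\infty,\qquad\|U\|_{[1]}:=\|\Gamma^{1/2}U\|_2.
\]
Both norms are multiplicative under tensor products. For $L\ge1$, call $\Gamma$ \emph{$L$-bounded} if $e^{-2L}I\le\Gamma\le e^{2L}I/d_B$. In that case $\Gamma^{\otimes n}$ is $nL$-bounded, and
\begin{equation}\label{eq:comp}
e^{-L}\|U\|_{[0]}\le\|U\|_{[1]}\le e^{L}\|U\|_{[0]}.
\end{equation}

\subsection{Complex Interpolation and Spectral Factorization}

A bounded analytic function $f$ on the strip $0<\operatorname{Re}z<1$ is \emph{admissible} if its boundary values satisfy $\|f(j+it)\|_{[j]}\le1$ for $j=0,1$ and almost every $t$. For $0<\theta<1$, set
\[
\|U\|_{[\theta]}:=\inf\{\lambda>0:U=\lambda f(\theta),\ f\text{ admissible}\}.
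\]
This is Calder\'on's interpolation norm. (His functions are continuous up to the boundary and vanish at infinity. Vertical smoothing and a factor $e^{\eps z^2}$ show that the norm is the same.) Tensoring admissible functions gives $\|U\otimes U'\|_{[\theta]}\le\|U\|_{[\theta]}\|U'\|_{[\theta]}$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] \cite[Lemma~4.3.2]{BL} Map the strip conformally onto the unit disc with $\theta\mapsto0$. The boundary lines become arcs $I_0,I_1$ of normalized lengths $1-\theta,\theta$. Every bounded analytic $f$ on the disc satisfies $\ln\|f(0)\|_{[\theta]}\le\sum_j\int_{I_j}\ln\|f\|_{[j]}$. In particular, $\|U\|_{[\theta]}\le\|U\|_{[0]}^{1-\theta}\|U\|_{[1]}^\theta$.
\item[(F2)] \cite[Corollary~4.5.2]{BL} The dual of $\|\cdot\|_{[\theta]}$ is the interpolation norm at $\theta$ of the two dual norms.
\item[(F3)] \cite[Theorem~4.6.1]{BL} Interpolating $\|\cdot\|_{[\theta_0]}$ and $\|\cdot\|_{[\theta_1]}$ at $s$ gives $\|\cdot\|_{[(1-s)\theta_0+s\theta_1]}$.
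\item[(F4)] \cite{WM}, \cite[Chapter~6]{RR} Let $\rho$ be a bounded measurable matrix function on the circle with $\rho\ge\eps I$ for some $\eps>0$. Then $\rho=OO^\dagger$ almost everywhere, where $O$ and $O^{-1}$ are bounded and analytic on the disc. Also, a matrix trigonometric polynomial of degree at most $N$ is positive semidefinite on the circle if and only if it equals $OO^\dagger$ there for a matrix polynomial $O$ of degree at most $N$.
\end{enumerate}
By (F1) and (F3), the function $\theta\mapsto\ln\|U\|_{[\theta]}$ is convex for $U\neq0$. Suppose that $\Gamma$ is $L$-bounded. Interpolating \eqref{eq:comp} shows that this function is within $L\theta$ of its value at $0$, and within $L(1-\theta)$ of its value at $1$. Hence
\begin{equation}\label{eq:lip}
\|U\|_{[\theta]}\le e^{L|\theta-\theta'|}\|U\|_{[\theta']}\qquad(\theta,\theta'\in[0,1]).
\end{equation}

\section{Interpolated Doeblin Coefficients}\label{sec:def}

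\subsection{Definition and Dual Formula}

The coefficient $\aw$ compares $I_A\otimes X$ with $\Gamma$. We instead compare it with operators that lie between $\Gamma$ and the Choi operators of replacer channels. We also allow different comparisons on the left and on the right.

\begin{definition}[Interpolated Doeblin Coefficients]\label{def:main}
For $\Gamma>0$, let
\[
\cG_0:=\{G:0\le G\le I_A\otimes\sigma\text{ for some state }\sigma\},\qquad\cG_1:=\{G:0\le G\le\Gamma\}.
\]
For $0<\theta<1$, let $\cG_\theta$ be the closure of the set of operators $F(\theta)^\dagger F(\theta)$. Here $F(z):AB\to\mathbb C^r$ is bounded and analytic on the strip, $r$ is arbitrary, and $F(j+it)^\dagger F(j+it)\in\cG_j$ for $j=0,1$ and almost every $t$. For $\theta,\phi\in[0,1]$, define
\begin{equation}\label{eq:primal}
a_{\theta,\phi}(\Gamma):=\max\left\{|\Tr X|:\begin{pmatrix}G&I_A\otimes X^\dagger\\I_A\otimes X&G'\end{pmatrix}\ge0,\ G\in\cG_\theta,\ G'\in\cG_\phi\right\},
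\end{equation}
where $X$ need not be Hermitian. For $(\theta,\phi)\ne(0,0)$, define
\[
\alpha_{\theta,\phi}(\Gamma):=a_{\theta,\phi}(\Gamma)^{2/(\theta+\phi)}.
\]
\end{definition}

The origin and singular $\Gamma$ are covered in \eqref{eq:ext} below. The set $\cG_\theta$ is compact by the maximum principle. It is convex because two functions $\sqrt\lambda F_1$ and $\sqrt{1-\lambda}F_2$ can be stacked.

\begin{lemma}\label{lem:support}
For $\Gamma>0$ and $\theta\in[0,1]$, we have $\|U\|_{[\theta]}^2=\max_{G\in\cG_\theta}\Tr[GUU^\dagger]$.
\end{lemma}

\begin{proof}
The cases $\theta=0,1$ are immediate, so let $0<\theta<1$. If $F$ is as in Definition~\ref{def:main} and $f$ is admissible, then $\|Ff\|_2\le1$ on the boundary, and hence at $\theta$. This proves ``$\ge$''.

For the converse, fix $\eps\in(0,1)$. By (F2) there is a bounded analytic function $\Lambda(z):AB\to\mathbb C^r$ such that $|\Tr[\Lambda(j+it)V]|\le\|V\|_{[j]}$ for all $V$, and $|\Tr[\Lambda(\theta)U]|\ge(1-\eps)\|U\|_{[\theta]}$. On the line $\operatorname{Re}z=j$ we can write $\Lambda=KG^{1/2}$, measurably in $z$, with $\|K\|_2\le1$ and $G\in\cG_j$:
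\begin{itemize}
\item For $j=1$, take $G=\Gamma$ and $K=\Lambda\Gamma^{-1/2}$. The dual norm of $\Lambda$ is $\|K\|_2$.
\item For $j=0$, put $\sigma=(\Tr_A[\Lambda^\dagger\Lambda])^{1/2}$. Take $G=I_A\otimes\sigma$ and $K=\Lambda G^{-1/2}$, with the inverse taken on the support. The dual norm of $\Lambda$ is $\Tr\sigma=\|K\|_2^2$.
\end{itemize}
By (F4), transferred to the strip, write $KK^\dagger+\eps I/r=OO^\dagger$ on the boundary. Put $F:=O^{-1}\Lambda$. On the boundary,
\[
F^\dagger F=G^{1/2}K^\dagger(KK^\dagger+\eps I/r)^{-1}KG^{1/2}\le G,
\]
so $F(\theta)^\dagger F(\theta)\in\cG_\theta$. The maximum principle gives $\|O(\theta)\|_2^2\le1+\eps$. Therefore
\[
(1-\eps)\|U\|_{[\theta]}\le|\Tr[O(\theta)F(\theta)U]|\le\sqrt{1+\eps}\,\|F(\theta)U\|_2 .
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proposition}[Dual Formula]\label{prop:dual}
For $\Gamma>0$ and $\theta,\phi\in[0,1]$,
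\begin{equation}\label{eq:dual}
a_{\theta,\phi}(\Gamma)=\inf\{\|U\|_{[\theta]}\|V\|_{[\phi]}:\Tr_A[UV^\dagger]=I_B\}.
\end{equation}
\end{proposition}

\begin{proof}
By rescaling $U$ and $V$ oppositely, we may replace the product in \eqref{eq:dual} by half the sum of the squares. The operator $Z=\binom UV\binom UV^\dagger$ ranges over all $Z\ge0$ with $\Tr_AZ_{12}=I_B$. By Lemma~\ref{lem:support} and the minimax theorem, the right side of \eqref{eq:dual} equals
\[
\max_{G\in\cG_\theta,\,G'\in\cG_\phi}\ \inf_Z\tfrac12\Tr[Z(G\oplus G')].
\]
The inner problem is a strictly feasible SDP. Its dual maximizes $\operatorname{Re}\Tr X$ subject to the constraint in \eqref{eq:primal} with $-X$ in place of $X$. That constraint is unchanged when $X$ is multiplied by a phase, so the value is $a_{\theta,\phi}(\Gamma)$.
\end{proof}

From \eqref{eq:dual} we see that $a_{0,0}=1$, that $a_{\theta,\phi}=a_{\phi,\theta}$, and that $\alpha_{\theta,\phi}$ is monotone and homogeneous of degree one in $\Gamma$. By \eqref{eq:lip}, if $\Gamma$ is $L$-bounded then $\ln a_{\theta,\phi}(\Gamma)$ is $L$-Lipschitz in each of $\theta$ and $\phi$.

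\subsection{Properties}

\begin{proposition}\label{prop:prop}
For positive definite arguments and $(\theta,\phi)\ne(0,0)$, the following hold.
\begin{enumerate}
\item $\alpha_{\theta,\phi}(\Gamma\otimes\Gamma')=\alpha_{\theta,\phi}(\Gamma)\,\alpha_{\theta,\phi}(\Gamma')$.
\item $\alpha_+\le\alpha_{\theta,\phi}\le\alpha$.
\item $\alpha_{1,1}=\aw$ and $\alpha_{1,0}=\alpha_+$.
\item $\alpha_{\theta,0}$ is non-increasing in $\theta\in(0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Tensoring feasible points of \eqref{eq:dual} gives ``$\le$''. The constraint in \eqref{eq:primal} says that $I_A\otimes X=G'^{1/2}CG^{1/2}$ for a contraction $C$. This condition is preserved by tensor products, as are the conditions on $F$ in Definition~\ref{def:main}. This gives ``$\ge$''.

2. Suppose that $\lambda I_A\otimes\sigma\le\Gamma$ for a state $\sigma$ and $\lambda>0$. The function $F(z)=\lambda^{z/2}I_A\otimes\sigma^{1/2}$ shows that $\lambda^\theta I_A\otimes\sigma\in\cG_\theta$. So $X=\lambda^{(\theta+\phi)/2}\sigma$ is feasible in \eqref{eq:primal}. For the upper bound, take $U=V=Y^{1/2}$ in \eqref{eq:dual}, with $Y$ optimal in \eqref{eq:alpha}, and use (F1).

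3. For $\theta=\phi=1$, the constraint reads $\|\Gamma^{-1/2}(I_A\otimes X)\Gamma^{-1/2}\|_\infty\le1$. Rotating the phase of $X$ and taking its Hermitian part gives $\aw$. The second identity is the case $\theta=1$ of
\begin{equation}\label{eq:edge}
a_{\theta,0}^2=\max\{\Tr S:S\ge0,\ I_A\otimes S\le G,\ G\in\cG_\theta\}.
\end{equation}
For ``$\ge$'' in \eqref{eq:edge}, write $S=s\sigma$ with $\sigma$ a state, and take $G'=I_A\otimes\sigma$ and $X=\sqrt s\,\sigma$. For ``$\le$'', we may assume $G'=I_A\otimes\sigma$. The Schur complement gives $I_A\otimes S\le G$ for $S=X^\dagger\sigma^{-1}X$, and Cauchy--Schwarz gives $|\Tr X|^2\le\Tr S$.

4. Let $a=a_{\theta,0}$, and let $S=a^2\sigma$ be optimal in \eqref{eq:edge}. Consider the map $U\mapsto(I_A\otimes\sigma^{1/2})U$ into the Hilbert--Schmidt norm. By Lemma~\ref{lem:support}, it has norm at most $1$ on $\|\cdot\|_{[0]}$ and at most $1/a$ on $\|\cdot\|_{[\theta]}$. By (F3), it has norm at most $a^{-\theta'/\theta}$ on $\|\cdot\|_{[\theta']}$ for $0<\theta'<\theta$. Thus $\Tr_A[UV^\dagger]=I_B$ implies
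\[
1=\Tr[(I_A\otimes\sigma)UV^\dagger]\le a^{-\theta'/\theta}\|U\|_{[\theta']}\|V\|_{[0]},
\]
and so $a_{\theta',0}\ge a^{\theta'/\theta}$.
\end{proof}

We complete the definition by two monotone limits, taken in this order:
\begin{equation}\label{eq:ext}
\alpha_{0,0}(\Gamma):=\lim_{\theta\downarrow0}\alpha_{\theta,0}(\Gamma)\quad(\Gamma>0),\qquad
\alpha_{\theta,\phi}(\Gamma):=\lim_{\eps\downarrow0}\alpha_{\theta,\phi}(\Gamma+\eps I)\quad(\Gamma\ge0).
\end{equation}
For $\Gamma>0$ the second limit changes nothing, by monotonicity and homogeneity. Items 1--3 of Proposition~\ref{prop:prop} then hold on all of $[0,1]^2$ and for all $\Gamma\ge0$. For item~1, note that $(\Gamma+\eps I)\otimes(\Gamma'+\eps I)-\Gamma\otimes\Gamma'$ lies between $\eps^2I$ and $O(\eps)I$. For items 2 and~3, note that $\alpha$, $\alpha_+$, and $\aw$ obey the second identity in \eqref{eq:ext}, by compactness. Since $\alpha_+=\alpha$ for classical channels, every $\alpha_{\theta,\phi}$ recovers the classical coefficient.

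\section{The Regularized Doeblin Coefficient}

\begin{theorem}[One-Copy Formula]\label{thm:main}
For every $\Gamma\ge0$, and in particular for the Choi operator of every quantum channel,
\[
\ai(\Gamma)=\sup_{(\theta,\phi)\in[0,1]^2}\alpha_{\theta,\phi}(\Gamma).
\]
\end{theorem}

The inequality ``$\ge$'' holds because $\alpha_{\theta,\phi}(\Gamma)^n=\alpha_{\theta,\phi}(\Gamma^{\otimes n})\le\alpha(\Gamma^{\otimes n})$. For the other inequality we must construct feasible points of \eqref{eq:alpha} with low cost. We call such points \emph{decoders}, as they correspond to the decoding channels in the singlet-fraction interpretation of \cite{GHNW}.

\subsection{Two Approximate Decoders}

The first construction gives up positivity.

\begin{lemma}[Exact Normalization]\label{lem:A}
Let $\Gamma>0$, and suppose that $\max_{[0,1]^2}a_{\theta,\phi}(\Gamma)<e^\xi$. For all sufficiently large $m$, there are Hermitian operators $Y,Z$ on $(AB)^{\otimes m}$ with
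\[
-Z\le Y\le Z,\qquad\Tr_AY=I,\qquad\Tr_AZ\le e^{\xi m}I,\qquad\Tr[Z\Gamma^{\otimes m}]\le e^{\xi m}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The second construction gives up exact normalization.

\begin{lemma}[Positivity]\label{lem:B}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\Gamma$ be $L$-bounded, let $0<\theta\le1/(72L^4)$, and suppose that $a_{\theta,0}(\Gamma)<1$. For infinitely many $m$, there is $P\ge0$ on $(AB)^{\otimes m}$ with
\[
(1-e^{-c_0\theta^6m})I\le\Tr_AP\le I,\qquad\Tr[P\Gamma^{\otimes m}]\le e^{70L\theta m}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{Combining the Decoders}

\begin{lemma}\label{lem:C}
Let $M,c\ge1$, and let $0\le\Omega\le MI/d_B$ act on $AB$. Suppose that $P\ge0$ and $-Z\le Y\le Z$ satisfy
\[
\Tr_AY=I,\qquad\Tr_AZ\le\zeta I,\qquad(1-q)I\le\Tr_AP\le I,\qquad\Tr[P\Omega],\ \Tr[Z\Omega]\le c.
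\]
If $k\in\mathbb N$ and $2k(2\zeta)^kq\le1$, then $\alpha(\Omega^{\otimes k})\le3kM^2c^k$.
\end{lemma}

\begin{proof}
For $S\ge0$ on $B^{\otimes r}$, let
\[
\mathsf c(S):=\min\{\Tr[R\,\Omega^{\otimes r}]:R\ge0,\ \Tr_AR=S\}.
\]
This function is homogeneous, subadditive, and submultiplicative, and $\mathsf c(I^{\otimes k})=\alpha(\Omega^{\otimes k})$. On one copy, the choice $R=\pi\otimes S$ gives $\mathsf c(S)\le M$ whenever $0\le S\le I$.

Write $p=\Tr_AP$, $u=I-p$, and $z=\Tr_AZ$. Since $z\ge I$, we have $\zeta\ge1$, and hence $p\ge I/2$. Put $D_j:=p^{\otimes(j-1)}\otimes u\otimes z^{\otimes(k-j)}$. Telescoping $I^{\otimes k}-p^{\otimes k}$, and then adding and subtracting the $D_j$, gives
\begin{equation}\label{eq:tele}
I^{\otimes k}=\sum_{j=1}^kp^{\otimes(j-1)}\otimes u\otimes\big(I^{\otimes(k-j)}+z^{\otimes(k-j)}\big)+\frac1k\sum_{j=1}^k\big(p^{\otimes k}-kD_j\big).
\end{equation}
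We can write $Y=Z^{1/2}CZ^{1/2}$ for a Hermitian contraction $C$, so $0\le Y^{\otimes r}+Z^{\otimes r}\le2Z^{\otimes r}$. Hence $\mathsf c(I^{\otimes r}+z^{\otimes r})\le2c^r$, and the first sum in \eqref{eq:tele} contributes at most $2kMc^k$.

For the second sum, fix $j$ and write $kD_j=x_1\otimes\cdots\otimes x_k$, where
\[
x_i=p\ \ (i<j),\qquad x_j=k(2\zeta)^{k-j}u,\qquad x_i=z/(2\zeta)\ \ (i>j).
\]
For $i\ge j$ we have $x_i\le I/2$, so $0\le x_i\le p$ for all $i$. Therefore every factor in
\[
p^{\otimes k}-kD_j=\sum_{i=1}^kx_1\otimes\cdots\otimes x_{i-1}\otimes(p-x_i)\otimes p^{\otimes(k-i)}
\]
lies between $0$ and $I$. In each term, all factors other than $x_j$ and $p-x_i$ satisfy $\mathsf c\le c$. Thus $\mathsf c(p^{\otimes k}-kD_j)\le kM^2c^k$. Adding the two contributions proves the lemma.
\end{proof}

The three lemmas give the following quantitative statement, in which $c_1:=c_0/4$.

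\begin{proposition}\label{prop:quant}
Let $\Gamma_0$ be $L$-bounded, let $0<\Gamma\le\Gamma_0$, and let $0<\theta_0\le1/(72L^4)$. If
\[
a_{\theta_0,0}(\Gamma_0)<1\qquad\text{and}\qquad\max_{[0,1]^2}a_{\theta,\phi}(\Gamma)<e^{c_1\theta_0^7},
\]
then $\ai(\Gamma)\le e^{74L\theta_0}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:A} to $\Gamma$ and Lemma~\ref{lem:B} to $\Gamma_0$. For infinitely many $m$, we obtain the data of Lemma~\ref{lem:C} for $\Omega=\Gamma^{\otimes m}$, with
\[
\zeta=e^{c_1\theta_0^7m},\qquad q=e^{-c_0\theta_0^6m},\qquad c=e^{70L\theta_0m},\qquad M=e^{2Lm}.
\]
Let $k=\lceil1/\theta_0\rceil\le2/\theta_0$. Then $\zeta^kq\le e^{-c_0\theta_0^6m/2}$, so the condition on $k$ holds for large $m$. Hence $\alpha(\Gamma^{\otimes km})\le3k\,e^{4Lm+70L\theta_0km}$. Now take the $km$-th root and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
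By homogeneity, it suffices to show that $\sup\alpha_{\theta,\phi}(\Gamma)<1$ implies $\ai(\Gamma)\le1$. By \eqref{eq:ext}, there is $\eps_0>0$ such that $\Gamma_0:=\Gamma+\eps_0I$ has $\alpha_{0,0}(\Gamma_0)<1$. Choose $L$ such that $\Gamma_0$ is $L$-bounded, and let $0<\theta_0\le1/(72L^4)$. Item~4 of Proposition~\ref{prop:prop} gives $a_{\theta_0,0}(\Gamma_0)<1$.

Consider the sets
\[
\big\{(\theta,\phi)\in[0,1]^2:a_{\theta,\phi}(\Gamma+\eps I)<e^{c_1\theta_0^7}\big\},\qquad0<\eps\le\eps_0.
\]
They are open in the square, and they increase as $\eps\downarrow0$. They cover the square, by our assumption and because $a_{0,0}=1$. By compactness, one of them is the whole square. For that $\eps$, Proposition~\ref{prop:quant} gives $\ai(\Gamma)\le\ai(\Gamma+\eps I)\le e^{74L\theta_0}$. Since $L$ does not depend on $\theta_0$, we may let $\theta_0\to0$.
\end{proof}

\section{Efficient Computability}

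Definition~\ref{def:main} optimizes over analytic functions. The next lemma shows that polynomials of moderate degree suffice.

\begin{lemma}\label{lem:D}
Let $\Gamma$ be $L$-bounded, let $\xi\in(0,1)$, and let $\theta,\phi\in[0,1]$. There is an explicit SDP, of size polynomial in $d_Ad_B$ and $L/\xi$, whose value $v_{\theta,\phi}$ satisfies $v_{\theta,\phi}\le a_{\theta,\phi}(\Gamma)\le e^\xi v_{\theta,\phi}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

\begin{theorem}[SDP Approximation]\label{thm:sdp}
Let $\cN$ be a channel whose Choi operator $\Gamma$ has least eigenvalue $\lambda_{\min}>0$, and let $\eps\in(0,1)$. A number $\widehat\alpha$ with
\[
\widehat\alpha\le\ai(\cN)\le e^\eps\widehat\alpha
\]
is obtained by solving explicit SDPs whose number and size are polynomial in $d_A$, $d_B$, $1/\eps$, and $\ln(1/\lambda_{\min})$.
\end{theorem}

\begin{proof}
The operator $\Gamma$ is $L$-bounded for $L=\max\{1,\frac12\ln(d_Ad_B),\frac12\ln(1/\lambda_{\min})\}$. Put
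\[
L'=2L+2,\qquad\theta_0=\eps/(100L'^4),\qquad\xi=c_1\theta_0^7/4.
\]
Take the uniform grid of mesh $1/\lceil L'/\xi\rceil$ in $[0,1]^2$. Let $\widehat\alpha$ be the maximum of $v_{\theta,\phi}^{2/(\theta+\phi)}$ over its nonzero points. Then $\widehat\alpha\le\ai(\Gamma)\le e^{2L}$ and $\widehat\alpha\ge v_{1,1}\ge e^{-2L-\xi}$. It follows that both $\Gamma/\widehat\alpha$ and $\Gamma':=e^{-\theta_0}\Gamma/\widehat\alpha$ are $L'$-bounded.

On the grid, including the origin, we have $a_{\theta,\phi}(\Gamma/\widehat\alpha)\le e^\xi$. By the Lipschitz bound, $a_{\theta,\phi}(\Gamma/\widehat\alpha)\le e^{3\xi}$ on the whole square. Hence
\[
\max_{[0,1]^2}a_{\theta,\phi}(\Gamma')<e^{c_1\theta_0^7},\qquad a_{\theta_0,0}(\Gamma')\le e^{3\xi-\theta_0^2/2}<1.
\]
Proposition~\ref{prop:quant}, with both operators equal to $\Gamma'$, gives $\ai(\Gamma)\le e^{\theta_0+74L'\theta_0}\,\widehat\alpha\le e^\eps\widehat\alpha$.
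\end{proof}

The proof uses only the two inequalities in Lemma~\ref{lem:D}, so it is enough to solve the SDPs to inverse-polynomial relative accuracy. We have not tried to optimize the degrees of the polynomials.

\section{Doeblin Coefficients for Example Channels}

We begin with a lower bound that is convenient in calculations.

\begin{lemma}\label{lem:log}
Let $\Gamma>0$, and let $\sigma>0$ be a state on $B$. Put $\Sigma=I_A\otimes\sigma$ and $R=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. If $H$ is Hermitian and $I_A\otimes H\ge-\Sigma^{1/2}(\ln R)\Sigma^{1/2}$, then $\ai(\Gamma)\ge\alpha_{0,0}(\Gamma)\ge e^{-\Tr H}$.
\end{lemma}

\begin{proof}
The function $F(z)=R^{z/2}\Sigma^{1/2}$ shows that the geometric mean $\Sigma^{1/2}R^\theta\Sigma^{1/2}$ lies in $\cG_\theta$. Since $R^\theta\ge I+\theta\ln R$, this mean dominates $I_A\otimes(\sigma-\theta H)$, which is positive for small $\theta$. By \eqref{eq:edge}, $\alpha_{\theta,0}\ge(1-\theta\Tr H)^{1/\theta}$. Now let $\theta\to0$.
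\end{proof}

\subsection{Generalized Amplitude-Damping Channels}

In the basis $|00\rangle,|01\rangle,|10\rangle,|11\rangle$, the generalized amplitude-damping channel $\cN_{p,\eta}$ has Choi operator
\[
\Gamma^{(p)}=\begin{pmatrix}\eta+p(1-\eta)&0&0&\sqrt\eta\\0&(1-p)(1-\eta)&0&0\\0&0&p(1-\eta)&0\\\sqrt\eta&0&0&1-p(1-\eta)\end{pmatrix}.
\]
We compare $\ai$ with $\aw$ and with the quantity $\af$ of \cite[Appendix~E]{GHNW}. With $\Phi=\Gamma/d_A$ and $\tau$ ranging over Hermitian operators of unit trace, the latter is defined by
\begin{equation}\label{eq:af}
-\ln\af:=\inf_{\beta>1,\,\tau}\Big\{\widetilde D_\beta+\frac{2\ln d_A}{\beta-1}\Big\},\qquad
\widetilde D_\beta:=\frac\beta{\beta-1}\ln\Big\|\Phi^{\frac{1-\beta}{2\beta}}(\pi\otimes\tau)\Phi^{\frac{1-\beta}{2\beta}}\Big\|_\beta.
\end{equation}

\begin{proposition}\label{prop:gad}
Fix $\eta\in(0,1)$. As $p\downarrow0$,
\[
\ai(\cN_{p,\eta})=\Omega\big(p^{4\sqrt\eta}\big),\qquad\aw(\cN_{p,\eta})=O(p),\qquad\af(\cN_{p,\eta})=O\big(p^{\ln4/\ln(4+4/\eta)}\big).
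\]
Moreover, $\alpha_{\theta,\phi}(\cN_{p,\eta})=O(\sqrt p)$ uniformly over $\theta+\phi\ge1/50$.
\end{proposition}

Since $\sqrt\eta\,\ln(4+4/\eta)\to0$ as $\eta\to0$, the ratios $\ln\aw/\ln\ai$ and $\ln\af/\ln\ai$ are unbounded on qubit channels.

\begin{proof}
\emph{The bound on $\ai$.} The kernel of $\Gamma^{(0)}$ is spanned by $|10\rangle$ and $|00\rangle-\sqrt\eta|11\rangle$. In Lemma~\ref{lem:log}, take $\sigma=\operatorname{diag}(s,1-s)$ with $s=\sqrt\eta$. Let $\Pi$ project onto $\Sigma^{1/2}\ker\Gamma^{(0)}$. We have $\Gamma^{(p)}=(1-2p)\Gamma^{(0)}+2p\,\Gamma^{(1/2)}$ and $\Gamma^{(1/2)}>0$. So there is $c>0$ with $R\ge c\,(I-\Pi+p\Pi)$ for all $p\le1/4$. Operator monotonicity of the logarithm gives $-\ln R\le\ln(1/c)I+\ln(1/p)\Pi$. With $|v\rangle=s|00\rangle-s(1-s)|11\rangle$,
\[
\Sigma^{1/2}\Pi\Sigma^{1/2}=s|10\rangle\!\langle10|+\frac{|v\rangle\!\langle v|}{s+\eta(1-s)}\le2sI.
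\]
Hence we may take $H=\ln(1/c)\sigma+2s\ln(1/p)I_B$, which gives $\ai\ge c\,p^{4s}$.

\emph{The bounds on $\aw$ and $\af$.} The state $\Phi$ has eigenvectors $|10\rangle$ and $\sqrt{1-r}|00\rangle-\sqrt r|11\rangle$, where $r=\eta/(1+\eta)+O(p)$. Both eigenvalues are at most some $\mu=O(p)$. The expectations of $\pi\otimes\tau$ in these two vectors are $\tau_{00}/2$ and $r/2+(1-2r)\tau_{00}/2$. One of them therefore has modulus at least $r/4$.

This gives $\aw\le4\mu/r$. With $y=1/(\beta-1)$, it also gives
\[
\widetilde D_\beta\ge\ln\frac r{4\mu}-y\ln\frac4r.
\]
H\"older's inequality gives $\widetilde D_\beta\ge0$. Average these two lower bounds with weights $\varrho:=\ln4/\ln(4/r)$ and $1-\varrho$. The result is $\widetilde D_\beta+y\ln4\ge\varrho\ln(r/4\mu)$, so $\af\le(4\mu/r)^\varrho$, as claimed.

\emph{The last claim.} By symmetry, assume $\theta\ge\phi$. Let $U$ have the two kernel vectors of $\Gamma^{(0)}$ above as its columns. Then $S:=\Tr_A[UU^\dagger]=\operatorname{diag}(2,\eta)$ and $\|U\|_{[1]}^2=O(p)$. Take $V=(I_A\otimes S^{-1})U$ in \eqref{eq:dual}. By (F1), $a_{\theta,\phi}\le Cp^{\theta/2}$, where $C\ge1$ depends only on $\eta$. Thus $\alpha_{\theta,\phi}\le C^{100}\sqrt p$.
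\end{proof}

\subsection{A Classical--Quantum Channel}

For small $\eta$ and $p$, the best parameters in the preceding example lie near the origin. The next channel behaves in the opposite way. Let $q=10^{-12}$. Let $\cM$ measure a qubit in an orthonormal basis $|\pm\rangle$ and prepare
\[
\rho_\pm=(1-q)|\psi_\pm\rangle\!\langle\psi_\pm|+q|\psi_\pm^\perp\rangle\!\langle\psi_\pm^\perp|,
\]
where $|\psi_\pm\rangle=\sqrt{3/5}\,|0\rangle\pm\sqrt{2/5}\,|1\rangle$ and $|\psi^\perp_\pm\rangle=\sqrt{2/5}\,|0\rangle\mp\sqrt{3/5}\,|1\rangle$. Its Choi operator is $\sum_\pm|\pm\rangle\!\langle\pm|\otimes\rho_\pm$.

\begin{proposition}\label{prop:cq}
If $\theta+\phi\le1/50$, then $\alpha_{\theta,\phi}(\cM)\le\frac45\,\ai(\cM)$.
\end{proposition}

\begin{proof}
Let $X=\sqrt q\operatorname{diag}(3/5,-2/5)$. In either basis $(\psi_\pm,\psi_\pm^\perp)$, its matrix is $\frac{\sqrt q}5\left(\begin{smallmatrix}1&\sqrt6\\\sqrt6&0\end{smallmatrix}\right)$. Since $1-q-\sqrt q/5\ge6/25$, we have $-\rho_\pm\le X\le\rho_\pm$. Hence $\ai(\cM)\ge\aw(\cM)\ge\sqrt q/5$.

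Now let $0<s:=(\theta+\phi)/2\le1/100$, so that $1<q^{-s}<4/3$. Define $d>0$ by $e^{-sd}=4-3q^{-s}$, and put $D=\operatorname{diag}(0,d)$. Let $N$ have the two columns $\sqrt{3/4}\,|\pm\rangle|\psi_\pm^\perp\rangle$. Then $S:=\Tr_A[NN^\dagger]=\operatorname{diag}(3/5,9/10)$ and $\|N\|_{[1]}^2=3q/2$. Consider
\[
f(z)=\Big[\ \tfrac1{\sqrt2}I_A\otimes e^{-zD/2}(I-S)^{1/2}\quad q^{-z/2}N\ \Big].
\]
It satisfies $\|f(it)\|_{[0]}=1$ and $\|f(1+it)\|_{[1]}^2\le5/2$. Furthermore,
\[
\Tr_A[f(\theta)f(\phi)^\dagger]=e^{-sD}(I-S)+q^{-s}S=\mu I,\qquad\mu:=\tfrac25+\tfrac35q^{-s}\ge q^{-3s/5}.
\]
By \eqref{eq:dual} and (F1), $a_{\theta,\phi}\le(5/2)^s/\mu$. Thus $\alpha_{\theta,\phi}\le\frac52q^{3/5}<1.6\times10^{-7}=\frac45\cdot\frac{\sqrt q}5$. The origin follows by taking a limit.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Contraction under Product Noise}

\begin{corollary}\label{cor:contr}
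For all channels $\cN,\cN_1,\dots,\cN_n$,
\[
\eta^c_{\Tr}(\cN_1\otimes\cdots\otimes\cN_n)\le1-\sup_{\theta,\phi}\prod_{i=1}^n\alpha_{\theta,\phi}(\cN_i),\qquad
\eta^c_{\Tr}(\cN^{\otimes n})\le1-\Big(\sup_{\theta,\phi}\alpha_{\theta,\phi}(\cN)\Big)^n.
\]
The base in the second bound is the largest $b$ such that $\alpha(\cN^{\otimes n})\ge b^n$ for every $n$.
\end{corollary}

\begin{proof}
The bounds follow from \eqref{eq:contr} and items 1 and~2 of Proposition~\ref{prop:prop}. The last statement is Theorem~\ref{thm:main}.
\end{proof}

The bounds for product noise in \cite[Sections~8.1 and~8.2]{GHNW}, on noise-induced barren plateaus and on error mitigation, use $\aw$ only through the first inequality in \eqref{eq:old}. They therefore hold with $\sup\alpha_{\theta,\phi}$ in its place. For example, consider a circuit in which each layer applies $\cN_{p,\eta}$ to all $n$ qubits. The bound \eqref{eq:old} guarantees that trace distances shrink by a factor $e$ after $\lceil\aw^{-n}\rceil$ layers. Corollary~\ref{cor:contr} guarantees this after $\lceil\ai^{-n}\rceil$ layers. By Proposition~\ref{prop:gad}, the base of this exponential drops from $\Omega(1/p)$ to $O(p^{-4\sqrt\eta})$ when $\eta<1/16$.

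\subsection{Retrocausal Capacity}

Ji, Lloyd, and Wilde \cite[Eq.~(11)]{JLW} proved that the retrocausal classical and quantum capacities of a channel satisfy
\begin{equation}\label{eq:retro}
C_{\mathrm{retro}}(\cN)=2Q_{\mathrm{retro}}(\cN)=I_{\max}(\cN)-\log_2\ai(\cN),
\end{equation}
where $I_{\max}(\cN)=\log_2\min\{\Tr S:\Gamma\le I_A\otimes S\}$. Theorems~\ref{thm:main} and~\ref{thm:sdp} immediately give the following.

\begin{corollary}
Every channel satisfies $C_{\mathrm{retro}}(\cN)=I_{\max}(\cN)-\log_2\sup_{\theta,\phi}\alpha_{\theta,\phi}(\cN)$. If the Choi operator is positive definite, both capacities can be computed to additive error $\eps$ by SDPs of the number and size stated in Theorem~\ref{thm:sdp}.
\end{corollary}

Two channels used together must share the parameters $(\theta,\phi)$. This produces a strict gain in capacity.

\begin{theorem}[Non-Additivity]\label{thm:nonadd}
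There are qubit channels $\cN,\cM$ with positive definite Choi operators such that $\ai(\cN\otimes\cM)\le\frac45\,\ai(\cN)\ai(\cM)$. For these channels,
\[
C_{\mathrm{retro}}(\cN\otimes\cM)\ge C_{\mathrm{retro}}(\cN)+C_{\mathrm{retro}}(\cM)+\log_2\tfrac54 .
\]
\end{theorem}

\begin{proof}
Take $\cM$ from Proposition~\ref{prop:cq}, and take $\cN=\cN_{p,\eta}$ with $0<\eta<1/64$. Then $4\sqrt\eta<1/2$. By Proposition~\ref{prop:gad}, for small $p$ we have $\alpha_{\theta,\phi}(\cN)\le\frac45\ai(\cN)$ whenever $\theta+\phi\ge1/50$. Proposition~\ref{prop:cq} covers the remaining parameters. So at every point of the square,
\[
\alpha_{\theta,\phi}(\cN\otimes\cM)=\alpha_{\theta,\phi}(\cN)\,\alpha_{\theta,\phi}(\cM)\le\tfrac45\,\ai(\cN)\ai(\cM).
\]
Theorem~\ref{thm:main} gives the first claim. The SDP for $I_{\max}$ has dual $\max\{\Tr[Y\Gamma]:Y\ge0,\ \Tr_AY=I\}$. Feasible points of both programs can be tensored, so $I_{\max}$ is additive. The second claim now follows from \eqref{eq:retro}.
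\end{proof}

\section{Conclusion}

\subsection{Summary}

We showed that the regularized quantum Doeblin coefficient is the supremum of a family of multiplicative one-copy coefficients. This gives the exact rate that the coefficient $\aw$ of \cite{GHNW} bounds from below. For positive definite Choi operators, the rate can be approximated by SDPs of polynomial size. The formula also shows that the retrocausal capacity is not additive.

\subsection{Open Questions}

\begin{enumerate}
\item Theorem~\ref{thm:main} covers all channels, but Theorem~\ref{thm:sdp} assumes a positive definite Choi operator. Can this assumption be removed?
\item Does $1-\alpha_{\theta,\phi}$ obey the concatenation inequality that $1-\alpha$ obeys? We have not proved this. Our applications do not need it, since contraction coefficients already concatenate.
\item Corollary~\ref{cor:contr} gives the best exponential rate obtainable through \eqref{eq:contr}. We do not claim that it is the true rate of $1-\eta^c_{\Tr}(\cN^{\otimes n})$. For which channels do the two agree?
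\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:A}}\label{app:A}

\paragraph{Step 1: A Banach algebra.}
On any number of copies, put $\nu(U):=\max\{\|U\|_{[0]},\|U\|_{[1]}\}$. For a homogeneous polynomial $p$ of degree $n$ in the entries of an operator $X$ on $B$, define
\[
\|p\|:=\inf\big\{\nu(U)\nu(V):p(X)=\Tr[V^\dagger(I_A\otimes X)^{\otimes n}U]\text{ for all }X\big\}.
\]
Every $p$ has such a representation, and $|p(X)|\le\|X\|_1^n\|p\|$. For the triangle inequality, rescale two representations so that $\nu(U_i)=\nu(V_i)$, concatenate their columns, and use $\nu([U_1\ U_2])^2\le\nu(U_1)^2+\nu(U_2)^2$. Tensoring representations gives $\|pp'\|\le\|p\|\|p'\|$, and $\|1\|=1$. So the $\ell_1$-direct sum of these normed spaces over $n\ge0$ is a commutative unital Banach algebra.

Every character of this algebra is contractive. On linear polynomials it is evaluation at some operator $X$, and by multiplicativity the same holds on all polynomials. Let $\ell(X)=\Tr X$. Gelfand's spectral radius formula gives an $X$ such that, with $W=I_A\otimes X$,
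\begin{equation}\label{eq:char}
\lim_{m\to\infty}\|\ell^m\|^{1/m}=|\Tr X|,\qquad|\Tr[V^\dagger W^{\otimes n}U]|\le\nu(U)\nu(V)\quad\text{for all }n,U,V.
\end{equation}
In Steps 2 and~3 we show that $|\Tr X|<e^\xi$. We may assume that $X\ne0$.

\paragraph{Step 2: Choosing $\theta$ and $\phi$.}
Let $\mathcal S\subset\mathbb R^4$ consist of the points
\[
\big(\ln\|U\|_{[0]},\ \ln\|U\|_{[1]},\ \ln\|V\|_{[0]},\ \ln\|V\|_{[1]}\big)
\]
for all $n\ge1$ and all $U,V$ with $|\Tr[V^\dagger W^{\otimes n}U]|=1$. This set is nonempty, and tensor products show that it is closed under addition. By \eqref{eq:char}, it misses the open negative orthant.

Its convex hull also misses that orthant. Otherwise a rational convex combination would lie in the orthant, and a positive integer multiple of that combination would lie in $\mathcal S$. By separation, there is a nonzero $\mu\in\mathbb R_{\ge0}^4$ with $\mu\cdot s\ge0$ on $\mathcal S$. The set $\mathcal S$ is invariant under translation by $(t,t,-t,-t)$, so $\mu_1+\mu_2=\mu_3+\mu_4$. We may therefore normalize $\mu=(1-\theta,\theta,1-\phi,\phi)$. By homogeneity,
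\begin{equation}\label{eq:geom}
|\Tr[V^\dagger W^{\otimes n}U]|\le\|U\|_{[0]}^{1-\theta}\|U\|_{[1]}^\theta\,\|V\|_{[0]}^{1-\phi}\|V\|_{[1]}^\phi\quad\text{for all }n,U,V.
\end{equation}

\paragraph{Step 3: Passing to interpolation norms.}
Let $\Gamma$ be $L$-bounded, and let $\Lambda$ be a linear functional with $|\Lambda(U)|\le\|U\|_{[0]}^{1-\theta}\|U\|_{[1]}^\theta$ for all $U$. We claim that
\begin{equation}\label{eq:realcx}
|\Lambda(U)|\le C_\theta L\,\|U\|_{[\theta]},
\end{equation}
where $C_\theta$ depends only on $\theta$. This is trivial for $\theta\in\{0,1\}$. Otherwise, for admissible $f$ and $\omega\in\mathbb R$, put
\[
U_\omega:=\frac1{2\pi i}\int_{\operatorname{Re}z=\theta}f(z)\,e^{(z-\theta)^2-\omega(z-\theta)}\,dz.
\]
Move the contour to the two boundary lines. Since $e\sqrt\pi<2\pi$, this gives $\|U_\omega\|_{[0]}\le e^{\theta\omega}$ and $\|U_\omega\|_{[1]}\le e^{-(1-\theta)\omega}$. Fourier inversion gives $f(\theta)=\int U_\omega\,d\omega$. Using \eqref{eq:comp} as well, we find
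\[
|\Lambda(f(\theta))|\le\int\min\big\{1,e^{\theta(L+\omega)},e^{(1-\theta)(L-\omega)}\big\}\,d\omega=2L+\frac1\theta+\frac1{1-\theta},
\]
which proves \eqref{eq:realcx}.

Apply \eqref{eq:realcx}, for the $nL$-bounded operator $\Gamma^{\otimes n}$, to each variable in \eqref{eq:geom} in turn. Then evaluate at tensor powers of one-copy matrices $U,V$. This gives
\[
|\Tr[V^\dagger WU]|^n\le C_\theta C_\phi(nL)^2\,\|U\|_{[\theta]}^n\|V\|_{[\phi]}^n.
\]
Take $n$-th roots and let $n\to\infty$. If $\Tr_A[UV^\dagger]=I_B$, then $\Tr[V^\dagger WU]=\Tr X$. So \eqref{eq:dual} gives $|\Tr X|\le a_{\theta,\phi}(\Gamma)<e^\xi$.

\paragraph{Step 4: The operators $Y$ and $Z$.}
By \eqref{eq:char}, for all large $m$ there are $U,V$ representing $\ell^m$ with $\nu(U)=\nu(V)\le e^{\xi m/2}$. Let $T$ be the average of $\Tr_A[UV^\dagger]$ over permutations of the $m$ copies. Then $\Tr[(T-I)X'^{\otimes m}]=0$ for every operator $X'$ on $B$. Tensor powers span the permutation-invariant operators, so $T=I$.

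Let $Y$ and $Z$ be the permutation averages of $\frac12(UV^\dagger+VU^\dagger)$ and $\frac12(UU^\dagger+VV^\dagger)$. Then $\Tr_AY=I$, and $Z\pm Y\ge0$ because $(U\pm V)(U\pm V)^\dagger\ge0$. The two bounds on $Z$ follow from those on $\nu(U)$ and $\nu(V)$.\qed

\section{Proof of Lemma~\ref{lem:B}}\label{app:B}

\paragraph{Step 1: An analytic function that passes through a decoder.}
By \eqref{eq:dual}, there are $U,V$ with $\widehat U\widehat V^\dagger=I$, $\|V\|_{[0]}=1$, and $\|U\|_{[\theta]}<1$. Together with \eqref{eq:lip}, this gives $I\le\widehat U\widehat U^\dagger\le e^{2\theta L}I$. By polar decomposition, $U=(I_A\otimes e^{\theta H})J$, where $0\le H\le LI$ and $\widehat J\widehat J^\dagger=I$.

Put $T(z):=(I_A\otimes e^{zH})J$, and choose an admissible $f$ with $f(\theta)=U=T(\theta)$. With $\gamma:=32L^4\theta^2\le1$ and $b(z):=1-(1-e^{-2Lz})^4$, define
\[
g(z):=e^{\gamma z^2}\Big[f(z)+\frac{\theta^2\,b(z)}{\theta^2-z^2}\big(T(z)-f(z)\big)\Big].
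\]
The singularity at $z=\theta$ is removable, so $g$ is bounded and analytic on the strip.

For $z=it$, put $w=\theta^2/(\theta^2+t^2)$. The bracket equals $(1-w)f+wT+R$, where $R=-w(1-b)(T-f)$. Since $\|T(it)\|_{[0]}=1$, we have $\|R\|_{[0]}\le2w(2Lt)^4\le\gamma t^2$. Hence, for almost every $t$,
\begin{equation}\label{eq:line0}
\|g(it)\|_{[0]}\le e^{-\gamma t^2}(1+\gamma t^2)\le1,\qquad\|g(it)-T(it)\|_{[0]}\le2(1-w)+2\gamma t^2\le\frac{4t^2}{\theta^2}.
\end{equation}
For $z=1+it$ we have $|b|\le15e^{-2L}$, $\|T-f\|_{[1]}\le2e^{2L}$, and $|\theta^2-z^2|\ge3/4$. Hence
\begin{equation}\label{eq:line1}
\|g(1+it)\|_{[1]}\le e^\gamma(1+40\theta^2)\le e^{72L^4\theta^2}\le e^\theta.
\end{equation}

\paragraph{Step 2: Filtering the tensor power.}
Let $\chi$ be a smooth function that equals $1$ on $[0,L]$ and vanishes outside $[-\theta,L+\theta]$. Choose its two transitions to be rescaled copies of one fixed profile. For $n\in\mathbb N$, define the entire function
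\[
\kappa(z):=\frac1{2\pi}\int\chi(\omega/n)e^{-\omega z}\,d\omega.
\]
Integration by parts gives an absolute constant $C\ge1$ such that
\begin{equation}\label{eq:kernel}
|\kappa(z)|\le C\,e^{\theta n\operatorname{Re}z}(\theta n)^{1-r}|z|^{-r}\qquad(r=2,4;\ \operatorname{Re}z\ge0).
\end{equation}
Using $r=2$ for $|t|\le1/(\theta n)$ and $r=4$ elsewhere, we get $\int t^2|\kappa(it)|\,dt\le4C/(\theta n)^2$. Define
\[
K:=\int\kappa(it)\,g(it)^{\otimes n}\,dt=\int\kappa(1+it)\,g(1+it)^{\otimes n}\,dt.
\]
The two integrals agree by Cauchy's theorem and dominated convergence.

We have $T(it)^{\otimes n}=e^{itH_n}J^{\otimes n}$, where $H_n$ is the sum of the $n$ copies of $H$ and has spectrum in $[0,nL]$. By Fourier inversion,
\[
\int\kappa(it)\,T(it)^{\otimes n}\,dt=\chi(H_n/n)J^{\otimes n}=J^{\otimes n}.
\]
Telescoping and \eqref{eq:line0} give $\|g(it)^{\otimes n}-T(it)^{\otimes n}\|_{[0]}\le4nt^2/\theta^2$. Combining this with \eqref{eq:line1} and \eqref{eq:kernel}, we obtain
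\[
\|K-J^{\otimes n}\|_{[0]}\le\frac{16C}{n\theta^4},\qquad\|K\|_{[1]}\le\frac{4C}{\theta n}\,e^{2\theta n}.
\]
Fix $n=\lceil16C\theta^{-5}\rceil$. Then $\|K-J^{\otimes n}\|_{[0]}\le\theta$ and $\|K\|_{[1]}\le e^{2\theta n}$.

\paragraph{Step 3: Making the error exponentially small.}
Put
\[
P_0:=\frac{KK^\dagger}{(1+\theta)^2},\qquad Q:=I-\Tr_AP_0,\qquad P_1:=\pi^{\otimes n}\otimes Q.
\]
Since $(1-\theta)^2I\le\widehat K\widehat K^\dagger\le(1+\theta)^2I$, we have $0\le Q\le4\theta I$. The costs of $P_0$ and $P_1$ are at most $e^{4\theta n}$ and $e^{2Ln}$, respectively. For $k\in\mathbb N$, put $m=kn$ and $s=\lceil32\theta k\rceil$, and define
\[
P:=\sum_{x\in\{0,1\}^k:\ \sum_ix_i<s}P_{x_1}\otimes\cdots\otimes P_{x_k}\ \ge0.
\]
The operator $I-\Tr_AP$ is diagonal in the $k$-fold product of an eigenbasis of $Q$. Each diagonal entry is the probability that at least $s$ of $k$ independent events occur, where each event has probability at most $4\theta$. Each entry therefore lies between $0$ and
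\[
\binom ks(4\theta)^s\le(e/8)^s\le e^{-32\theta k}\le e^{-c_0\theta^6m},\qquad c_0:=1/C.
\]
Finally, each term of $P$ has fewer than $32\theta k$ factors $P_1$, and there are at most $2^k\le e^{\theta m}$ terms. So the cost of $P$ is at most $e^{\theta m+4\theta m+64L\theta m}\le e^{70L\theta m}$.\qed

\section{Proof of Lemma~\ref{lem:D}}\label{app:D}

We work on the disc, as in (F1), with normalized measure on the circle. For $\theta\in\{0,1\}$, let $I_\theta$ be the whole circle and let the other arc be empty. Then (F1) still holds, by subharmonicity.

\paragraph{The weights.}
Let $K(s)=c_N\cos^{2N}(s/2)$, where $c_N=4^N/\binom{2N}N\le2N+1$. This is a nonnegative trigonometric polynomial of degree $N$ and mean one. For $j=0,1$, define the trigonometric polynomials
\[
w_j^\theta:=K*\big(\mathbf 1_{I_j}+e^{2L}\mathbf 1_{I_{1-j}}\big),
\]
which satisfy $1\le w_j^\theta\le e^{2L}$. Put $\delta=\xi/(4L)$. Since $\cos^{2N}(s/2)\le e^{-Ns^2/4}$ for $|s|\le\pi$, we have $w_j^\theta\le1+(2N+1)e^{2L-N\delta^2/4}$ at points of $I_j$ whose angular distance from $I_{1-j}$ is at least $\delta$. The remaining points of the two arcs have total measure at most $\delta$. For a suitable $N=O(L^4/\xi^3)$, it follows that
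\begin{equation}\label{eq:weights}
\sum_j\int_{I_j}\ln w_j^\theta\le2L\delta+(2N+1)e^{2L-N\delta^2/4}\le\xi.
\end{equation}

\paragraph{The program.}
Let $f,g$ range over matrix polynomials of degree at most $N$ with a common, arbitrary number of columns. Let $v_{\theta,\phi}$ be the infimum of $(x+y)/2$ subject to
\[
\Tr_A[f(0)g(0)^\dagger]=I_B,\qquad\|f\|_{[j]}^2\le x\,w_j^\theta,\qquad\|g\|_{[j]}^2\le y\,w_j^\phi\qquad(j=0,1),
\]
where the inequalities hold on the whole circle.

Stack the coefficients of $f$ and $g$ into one matrix $E$. Then $EE^\dagger$ is an arbitrary positive semidefinite matrix of order $2(N+1)d_Ad_B$. The equality constraint is linear in $EE^\dagger$. The inequalities for $f$ say that
\[
x\,w_0^\theta I_B-\Tr_A[ff^\dagger]\ge0\qquad\text{and}\qquad x\,w_1^\theta-\Tr[\Gamma ff^\dagger]\ge0
\]
on the circle, and similarly for $g$. The left sides are trigonometric polynomials of degree at most $N$, with coefficients linear in $(EE^\dagger,x,y)$. By (F4), each such condition holds if and only if the coefficients are the sums along the block diagonals of a positive semidefinite matrix of order at most $(N+1)d_B$. So $v_{\theta,\phi}$ is the value of an SDP of the stated size.

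\paragraph{The two bounds.}
For a feasible point, (F1) and \eqref{eq:weights} give $\|f(0)\|_{[\theta]}^2\le e^\xi x$ and $\|g(0)\|_{[\phi]}^2\le e^\xi y$. By \eqref{eq:dual}, $a_{\theta,\phi}\le e^\xi\sqrt{xy}\le e^\xi(x+y)/2$. Hence $a_{\theta,\phi}\le e^\xi v_{\theta,\phi}$.

Conversely, let $x>a_{\theta,\phi}$. By \eqref{eq:dual}, there are bounded analytic functions $f_0,g_0$ on the disc with $\Tr_A[f_0(0)g_0(0)^\dagger]=I_B$ whose squared $[j]$-norms are at most $x$ on their respective arcs $I_j$. Put $f=K*f_0$ and $g=K*g_0$. These are polynomials of degree at most $N$, with the same values at $0$ as $f_0$ and $g_0$. By convexity of the squared norm and \eqref{eq:comp},
\[
\|f\|_{[j]}^2\le K*\|f_0\|_{[j]}^2\le x\,w_j^\theta,
\]
and likewise for $g$. So $(f,g,x,x)$ is feasible, and $v_{\theta,\phi}\le a_{\theta,\phi}$.\qed

\end{document}
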